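# Nothing Lost, Nothing Noticed: How Much Redundant Reasoning Can Be Deleted Undetectably?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion-based antidistillation removes semantically redundant passages from a reasoning trace, in the hope that the edit will go unnoticed. Its existing analysis bounds detectability from above and makes no use of redundancy. We ask how many tokens can be removed undetectably when every deleted burst must leave the state of the reasoning unchanged. We answer this for every positive $m$-order Markov teacher whose tokens act as reversible operations on an infinite group of states. For traces of length $N$, the threshold is always one of five functions:
$$N,\qquad N/\log N,\qquad N^{2/3},\qquad \sqrt{N\log N},\qquad \sqrt N.$$
A dimension of the reasoning task determines which one applies. Below the threshold, an explicit streaming defense, Balanced Loop Erasure, has KL detectability tending to zero. Above it, one test exposes every defense. In the last three regimes we also determine the least possible detectability above the threshold, up to constants.

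## 1 Introduction

A provider that publishes reasoning traces also publishes training data for its competitors. Antidistillation tries to make this data less useful, and an attacker who can recognize the altered traces can filter them out. Hartman et al. (2026) therefore treat detectability as a constraint on the defender. Their method, TARS, deletes planning, self-checking and uncertainty-management sentences, on the grounds that these are semantically redundant. For an $m$-order Markov teacher, they bound its KL detectability by $O(m)$ per deleted burst, plus the mutual information $I(X;S)$ between the trace and the deletion mask.

Redundancy plays no part in that bound, yet it is what makes the problem nontrivial. A defender with no obligation to preserve meaning can delete a suffix, and the result is distributed exactly as a shorter clean trace. A defender who removes only redundant material releases a trace that has made the progress of $N$ tokens in fewer than $N$ tokens. An attacker can look for this discrepancy.

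We determine how much can be removed before any attacker notices. There are three contributions:

1. **Formulation:** We model a redundant burst as a loop of the reasoning state, keeping the source model and detectability measure of Hartman et al.
2. **Balanced Loop Erasure (BLE):** We give a defense that weights each loop against its probability of occurring, so that the shortened text is nearly clean.
3. **Matching Detectability Bounds:** We prove that no mask improves on the order of BLE's threshold, whatever its dependence on the trace and its computational cost. This gives a square-root law with exactly four exceptions.

## 2 Related Work

**Antidistillation:** Savani et al. (2025) perturb the teacher's sampling, and Allouah et al. (2026) study a game against an adaptive student. The closest work is Hartman et al. (2026). Their bound charges a constant for each burst, so it cannot certify vanishing detectability, and it has no converse. Zhai et al. (2026) and Chowdhury and Manocha (2026) measure how much of a real trace is removable.

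**Square-Root Laws:** A covert budget of order $\sqrt N$ is familiar from steganography in Markov covers (Filler et al., 2009) and from covert communication (Bash et al., 2013). Santi et al. (2026) prove it for covert control of finite Markov decision processes. In our problem, whether an edit is admissible depends on an infinite state space, and this allows other rates.

**Random Walk Intersections:** For simple random walk on $\mathbb Z^d$, Adhikari and Okada (2026) and Adhikari et al. (2026) found a transition between dimensions five and six in the fluctuations of cut points and graph distance. The same long loops drive our thresholds, and we do not claim that transition as new. What is new is the deletion problem, the defense, and the proof that it matches detectors valid against every mask.

Several of our tools are adapted from this literature. We use the long-range intersection argument of Lawler (1991) and the bisection method of Le Gall (1986), which Shiraishi and Watanabe (2026) apply to graph distance. Counting paths by reinserting loops is in the spirit of loop soups (Lawler and Trujillo Ferreras, 2007). Our transition estimates are known for independent increments (Hebisch and Saloff-Coste, 1993; Alexopoulos, 2002). We prove them for Markov sources by Nash–Moser arguments, with a cycle decomposition as in Mathieu (2006).

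## 3 Formulation

**Teacher.** The trace $X=X_1\cdots X_N$ comes from an $m$-order Markov source on a finite vocabulary $\mathcal A$. It starts from a fixed context, and $p(a\mid h)\ge\gamma>0$ for every token $a$ and context $h\in\mathcal A^m$. Let $P_0^{(n)}$ be the law of the first $n$ tokens. A *span* is a word $X(s,t]=X_{s+1}\cdots X_t$.

**Meaning.** Each token $a$ performs an operation $\phi(a)$ in a group $\Gamma$, and $\phi(a_1\cdots a_n)=\phi(a_1)\cdots\phi(a_n)$. We assume that every element of $\Gamma$ is the value of some word, so every step can be undone. Filler tokens may have $\phi(a)=e$, the identity. Group word problems are a standard model of state tracking (Liu et al., 2023; Merrill et al., 2024).

A word $w$ is *null* if $\phi(w)=e$. Examples are a filler sentence and an attempt that is later retracted. A mask $S\subseteq[N]$ is *redundant* if each of its maximal bursts is null. We write $y\preceq x$ if a redundant mask turns $x$ into $y$. This relation is transitive, since inserting null words into a null word leaves it null.

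**Detectability.** The mask may be drawn from any distribution $q(\cdot\mid X)$. Let $Y$ be the released trace and $\nu$ the law of its length. We use the length-matched measure of Hartman et al.:
$$\mathrm{Det}=D_{KL}(P_Y\,\|\,\overline{P_0}),\qquad \overline{P_0}(y)=\nu(|y|)\,P_0^{(|y|)}(y).$$
Given $k=k(N)$, a *$k$-defense* is a sequence of redundant masks with $P(|S|\ge k)\to1$ as $N\to\infty$. Our $k$ counts tokens, whereas theirs counts bursts.

**Dimension.** Let $|g|$ be word length with respect to $\phi(\mathcal A)^{\pm1}$, and let $\mathrm{vol}(r)=\#\{g:|g|\le r\}$. Either $\mathrm{vol}(r)\asymp r^d$ for an integer $d$, or $\mathrm{vol}(r)/r^d\to\infty$ for every $d$ (Bass, 1972; Gromov, 1981; van den Dries and Wilkie, 1984).

The teacher is *centered* if $\chi(\phi(X_t))$ has stationary mean zero for every homomorphism $\chi:\Gamma\to\mathbb R$. Its *dimension* is $d$ if it is centered and $\mathrm{vol}(r)\asymp r^d$. In every other case its dimension is $\infty$.

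## 4 Method

### 4.1 BLE: Balanced Loop Erasure

Let $G_t=\phi(X(0,t])$, and let $H_t$ be the context after $t$ tokens. The pair $Z_t=(G_t,H_t)$ is a Markov chain, with $n$-step kernel $P_n$. If $Z_s=Z_t$, deleting $X(s,t]$ changes neither the meaning nor the context.

Now fix a shortened text. The loops of length $\ell$ that could have been removed from it at a state $z$ have total probability $P_\ell(z,z)$. Dividing by this number gives all shortened texts of one length the same likelihood ratio against the clean source, apart from a truncation error. Put $\underline p_\ell=\min_zP_\ell(z,z)$.

> **Algorithm 1 (BLE).** *Require:* block length $b$ and weights $\theta_1,\dots,\theta_b\ge0$.
>
> For each complete block of $b$ tokens:
> 1. Give each pair $s<t$ in the block with $Z_s=Z_t$ the weight $w(s,t)=\theta_\ell\,\underline p_\ell/P_\ell(Z_s,Z_s)$, where $\ell=t-s$.
> 2. Let $W$ be the sum of these weights.
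> 3. Delete at most one span, choosing $X(s,t]$ with probability $w(s,t)/\max(1,W)$.
>
> Keep the final incomplete block.

### 4.2 What a Detector Can See

Call a token *essential* if it lies in no null span. Redundant deletions cannot remove an essential token or make it inessential. A defended trace therefore has too many essential tokens for its length, and counting them is an order-optimal test when $d\ge5$.

When $d=4$, we use the least coarse-grained length that further redundant deletions could achieve. When $d\le3$, the final state suffices.

## 5 Theoretical Analysis of Detectability

Define $K=K(N)$ and $\Psi=\Psi(N,k)$ by the following table.

| Dimension | Example | Threshold $K$ | Detectability $\Psi$ |
|---|---|---|---|
| $1,2,3$ | up to three integer counters | $N$ | — |
| $4$ | $3\times3$ unitriangular integer matrices | $N/\log N$ | — |
| $5$ | five counters | $N^{2/3}$ | $k^3/N^2$ |
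| $6$ | six counters | $\sqrt{N\log N}$ | $k^2/(N\log(N/k))$ |
| $7,\dots,\infty$ | tree search with backtracking; any non-centered teacher | $\sqrt N$ | $k^2/N$ |

**Proposition 5.1 (Informal).** *For infinite $\Gamma$, one can delete $k$ redundant tokens with vanishing detectability if and only if $k=o(K)$.*

**Proposition 5.2 (Informal).** *For $d\ge5$ and $K\ll k\ll N$, the least detectability of deleting $k$ redundant tokens has order $\Psi$.*

Theorem B.1 gives the formal statements, and Appendix B proves them.

A heuristic count explains the exponents. For $5\le d<\infty$, a trace has about $Nb^{1-d/2}$ loops with length of order $b$. The defender can remove about the square root of this number unnoticed, which amounts to $\sqrt{Nb^{3-d/2}}$ tokens. Short loops are best when $d\ge7$, and all scales contribute equally when $d=6$. When $d=5$, the best loops are the longest available, with $b\approx N^{2/3}$.

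The lower bounds hold even for independent tokens, where every mask chosen without reading the trace is undetectable. The dependence on content that redundancy forces is thus a real cost.

**Remark 5.3.** Finite groups impose almost no limit. Let $\tau$ be the first time $t\ge k\ge 1$ with $Z_t=Z_0$, and delete $X(0,\tau]$ if $\tau\le N$. The strong Markov property gives $\mathrm{Det}=\varepsilon\log(1/\varepsilon)$, where $\varepsilon=P(\tau>N)$. This tends to zero whenever $N-k\to\infty$.

## 6 Conclusion & Discussion

The amount of redundant reasoning that can be removed unnoticed is set by the geometry of the task. For tree search with backtracking it is only of order $\sqrt N$. Centered teachers of dimension at most six allow more, and BLE attains the threshold in every case.

These results describe the defender's constraint set. They do not measure the harm done to a student. They are asymptotic, with constants that depend on the teacher, and they assume reversible operations. Open cases include irreversible operations, bursts of bounded length in low dimension, and the growth of detectability beyond the threshold when $d=4$.

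### Reproducibility statement

The paper has no experiments. The appendices prove all results from standard facts about finite Markov chains, the growth dichotomy above, and two further published results that are stated where they are used.

## Appendix A: Estimates for the Reasoning State

From here on $\Gamma$ is infinite and **$d$ is replaced by $\min(d,7)$**. Positive constants $c,C$ depend only on $(p,\phi)$ and may change from line to line.

Let $\pi$ be the stationary law of the context. Write $\mathbb P$ for the two-sided stationary source and $\mathbb P_h$ for the source started from context $h$. Since $\pi(h)\ge\gamma^m$, on events determined by $X_1,X_2,\dots$ we have
$$\mathbb P_h\le\gamma^{-m}\,\mathbb P. \tag{1}$$
Let $A$ and $B$ be events determined by the tokens before and after a gap of $t\ge0$ tokens. Positivity and Doeblin's argument give
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le Ce^{-ct}\,\mathbb P(A)\mathbb P(B),\qquad \mathbb P(A\cap B)\ge\gamma^m\,\mathbb P(A)\mathbb P(B). \tag{2}$$
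Summing covariances, functions $U_i$ of disjoint spans satisfy
$$\mathrm{Var}\Big(\sum_iU_i\Big)\le C\sum_i\mathrm{Var}(U_i). \tag{3}$$

For $r\ge1$, call a word *narrow* if each of its spans $w$ has $|\phi(w)|\le r$. Let $V_r(y)$ be the least number of narrow words whose concatenation is $y$. Spans of narrow words are narrow, so
$$V_r(y)+V_r(y')-1\le V_r(yy')\le V_r(y)+V_r(y'). \tag{4}$$

**Lemma A.1.** *In every dimension, $\mathbb P_h(G_n=e)\le Cn^{-d/2}$. If $d\le6$, then also:*

*(a) $P_n(z,z')\le C(1+n)^{-d/2}$ for all $z,z'$.*

*(b) $\mathbb P_h(V_r(X(0,n])>y)\le e^{-cy}$ whenever $y\ge C(1+n/r^2)$. In particular, $\mathbb E_h\max_{s\le t\le n}|G_s^{-1}G_t|^2\le Cn$.*

*(c) For integers $r\ge2$ and $|g^{-1}g'|\le r$, we have $\sum_{r^2\le n\le Cr^2}P_n((g,h),(g',h'))\ge cr^{2-d}$.*

*Proof.* The chain $Z$ is irreducible and invariant under left translation by $\Gamma$. It has stationary measure $\pi(g,h)=\pi(h)$, which we use for inner products and norms. Write $P=P_1$, and write $za$ for the state reached from $z$ on token $a$.

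**Upper bounds.** If the teacher is not centered, some $\chi(G_n)$ is an additive functional of a finite irreducible chain with nonzero mean. Then $\mathbb P_h(G_n=e)\le Ce^{-cn}$. In all other cases $\mathrm{vol}(r)\ge cr^d$, and we prove the bound in (a).

Let $\kappa$ be the gcd of the lengths of null words. Words with equal values have equal lengths modulo $\kappa$. The values of words with length divisible by $\kappa$ therefore form a finite-index subgroup $\Gamma_0$. Fix a finite symmetric generating set $\Sigma\ni e$ of $\Gamma_0$. Every large multiple of $\kappa$ is the length of a null word. Padding with null words at the front thus gives a multiple $j$ of $\kappa$ with
$$P_j((g,h),(gs,h'))\ge c\qquad\text{for all } g,h,h'\text{ and } s\in\Sigma. \tag{5}$$
This step does not use centering.

Let $\Pi$ be $P_j$ restricted to $\Gamma_0\times\mathcal A^m$. By stationarity and (5),
$$\|f\|_2^2-\|\Pi f\|_2^2=\sum_z\pi(z)\,\mathrm{Var}_{\Pi(z,\cdot)}(f)\ge c\sum_{g,h,s}|f(gs,h)-f(g,h)|^2.$$
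On a group whose balls have size at least $cr^d$, finitely supported functions satisfy the Nash inequality (Coulhon and Saloff-Coste, 1993):
$$\|f\|_2^{2+4/d}\le C\|f\|_1^{4/d}\sum_{g,s}|f(gs)-f(g)|^2.$$
Apply it to the slice $f(\cdot,h)$ of largest $\ell^2$ norm. The sequence $x_n=\|\Pi^n\mathbf 1_z\|_2^2$ then satisfies $x_n-x_{n+1}\ge cx_n^{1+2/d}$, so $x_n\le Cn^{-d/2}$. The same holds for the adjoint of $\Pi$, and Cauchy–Schwarz gives $\Pi^{2n}(z,z')\le Cn^{-d/2}$. Since $\sup_{z,z'}P_n(z,z')$ is nonincreasing in $n$, the bound follows.

**A consequence of centering.** Assume $d\le6$ from now on. Regard $\Phi(h,a)=\pi(h)p(a\mid h)$ as a vector indexed by the finitely many edge types $(h,a)$. We claim that it is a real linear combination of the edge-type counts of closed paths of $Z$.

By duality, it suffices to show that $\sum\Phi\,\omega=0$ whenever $\omega(h,a)$ sums to zero along every closed path. By irreducibility, such an $\omega$ has the form $f(za)-f(z)$. For each $g$, the function $z\mapsto f(gz)-f(z)$ has zero increments, so it is a constant $\chi(g)$. The map $\chi$ is a homomorphism. If $ha$ denotes the updated context, then
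$$\omega(h,a)=\chi(\phi(a))+f(e,ha)-f(e,h).$$
Its $\Phi$-average vanishes by centering and stationarity, which proves the claim.

Hence $\langle\psi,(P-I)f\rangle$ is a fixed linear combination of sums of $\psi(z)(f(za)-f(z))$ along all translates of finitely many closed paths. On each closed path we may subtract a constant from $\psi$. For finitely supported $\psi$, this gives
$$|\langle\psi,(I-P)f\rangle|\le C\sum_z\mathrm{osc}_z(\psi)\,|\nabla f|(z). \tag{6}$$
Here $|\nabla f|(z)=\max_a|f(za)-f(z)|$, and $\mathrm{osc}_z(\psi)$ is the oscillation of $\psi$ within group distance $C$ of $z$. Put
$$B(r)=\{(g,h):|g|\le r\},\qquad \psi_r(g,h)=\min\{1,(2-|g|/r)_+\}.$$

**Proof of (b).** Let $f(z)$ be the expected exit time from $B(2r)$, and let $f_*$ be its maximum. Then $(I-P)f=1$ on $B(2r)$ and $f=0$ outside. By stationarity,
$$\sum|\nabla f|^2\le C\langle f,(I-P)f\rangle\le Cr^df_*.$$
So (6) and Cauchy–Schwarz give $cr^d\le\langle\psi_r,(I-P)f\rangle\le Cr^{d-1}\sqrt{f_*}$, that is, $f_*\ge cr^2$.

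From a maximizing state, the exit time $\tau$ satisfies $f_*\le t+P(\tau>t)f_*$. Thus $\tau>\lfloor f_*/2\rfloor$ with probability at least $1/2$. The context of that state can be reached from any other in $m$ steps, with probability at least $\gamma^m$. After rescaling $r$, we conclude that from any state, moving a distance greater than $r/2$ takes at least $cr^2$ steps with probability at least $c$. For bounded $r$ this is trivial.

Let $M$ be the number of successive such moves completed by time $n$. Chernoff's bound gives $\mathbb P_h(M\ge y)\le e^{-cy}$ for $y\ge C(1+n/r^2)$. Making the last token of each move a separate piece shows that $V_r\le2M+1$. The second assertion follows by taking $r=\sqrt n$.

**Proof of (c).** By translation, take the target to be $o=(e,h')$. Put
$$\beta=1-r^{-2},\qquad f(z)=r^{d-2}\sum_{n\ge r^2}\beta^nP_n(z,o),\qquad v=\log f.$$
Then $0<f\le C$ by (a), and $f\ge\beta Pf$. Let $B=B(C_1r)$ with $C_1$ large. For $r^2\le n\le2r^2$, part (b) gives
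$$\sum_{z\in B}\pi(z)P_n(z,o)=\mathbb P(|G_n|\le C_1r,\ H_n=h')\ge\gamma^m/2.$$
So $\sum_Bf\ge cr^d$. Since $f\le C$, we have $|v|\le C$ at $cr^d$ or more points of $B$.

Next, $f(z)\ge\beta\gamma f(za)$, and each edge can be undone by a path of bounded length. Hence $|\nabla v|\le C$. Using $e^x\ge1+x+cx^2$ for bounded $x$ in the inequality $Pf/f\le1+2r^{-2}$ yields
$$c|\nabla v|^2\le(I-P)v+2r^{-2}.$$
Take the inner product with $\psi^2$, where $\psi=\psi_{C_2r}$ and $C_2$ is large. The oscillation of $\psi^2$ is at most $C(\psi/r+r^{-2})$ and is supported on $O(r^d)$ points. By (6), the sum $\mathcal D=\sum\psi^2|\nabla v|^2$ satisfies $\mathcal D\le Cr^{d/2-1}\sqrt{\mathcal D}+Cr^{d-2}$. Thus $\mathcal D\le Cr^{d-2}$.

Join $(g,h)\in B$ to $(gx,h'')\in B$ by a word of length $O(C_1r)$ that depends only on $(x,h'')$. For large $C_2$, these paths stay where $\psi=1$. Applying Cauchy–Schwarz along each path, and summing first over $(g,h)$, gives
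$$\sum_{z,z'\in B}|v(z)-v(z')|^2\le Cr^{d+2}\,\mathcal D\le Cr^{2d}.$$
Restricting $z'$ to the points where $|v|\le C$ gives $\sum_Bv^2\le Cr^d$.

From $z\in B(r)$, the state $Z_{r^2}$ lies in $B$ with probability at least $1/2$, and its point masses are at most $Cr^{-d}$. So $v(Z_{r^2})\ge-C$ with probability at least $1/4$. Therefore $f(z)\ge\beta^{r^2}P_{r^2}f(z)\ge c$. The terms with $n>Tr^2$ contribute at most $Ce^{-T}$ to $f$, so they can be dropped for a large constant $T$. ∎

## Appendix B: Proofs

**Theorem B.1 (Detectability of Redundant Deletions; formal version of Propositions 5.1 and 5.2).** *Fix a teacher and $\phi$ as in Section 3, with $\Gamma$ infinite.*

1. *If $k=o(K)$, some $k$-defense has $\mathrm{Det}\to0$.*
2. *If $k\ge\rho K$ along a subsequence for some $\rho>0$, then every $k$-defense has $\|P_Y-\overline{P_0}\|_{TV}$ bounded away from zero for large $N$ in that subsequence. If $k/K\to\infty$, this distance tends to $1$. The test does not depend on the defense.*
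3. *Suppose that $d\ge5$, $k/K\to\infty$ and $k/N\to0$. For large $N$, some $k$-defense has $\mathrm{Det}\le C\Psi$, and every $k$-defense has $\mathrm{Det}\ge c\Psi$.*

By Pinsker's inequality, parts 1 and 2 give the equivalence in Proposition 5.1. Throughout the proof, let
$$\mu_i(b)=\sum_{1\le n\le b}n^{i-d/2},\qquad\sigma(b)=\mu_2(b)/\mu_1(b).$$
In the five rows of the table, $\sigma(b)$ has order $b$, $b/\log b$, $\sqrt b$, $\log b$ and $1$ respectively. In each row, $K^2\asymp N\sigma(K)$.

### B.1 The Defense

**Claim B.2.** *If $\mathbb E_hW\le1/2$ for all $h$, then BLE has $\mathrm{Det}\le3\lfloor N/b\rfloor\max_h\mathbb E_hW^2$.*

*Proof.* Consider one block started from $h$, and let $P'$ be its output law. Put
$$\alpha_\ell=(b-\ell+1)\,\theta_\ell\,\underline p_\ell\quad(\ell\ge1),\qquad\alpha_0=1-\sum_{\ell\ge1}\alpha_\ell=1-\mathbb E_hW.$$
These numbers do not depend on $h$. Define the probability law $Q(y)=\alpha_{b-|y|}\mathbb P_h(y)$.

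An output $y$ of length $b-\ell<b$ arises from an input made by inserting a loop of $Z$ at one of $b-\ell+1$ places in $y$. The probability of that input is $\mathbb P_h(y)$ times the probability of the loop. Summing over loops cancels the denominator of $w(s,t)$. Hence $P'(y)\le Q(y)$, and
$$\sum_{|y|<b}\frac{(P'(y)-Q(y))^2}{Q(y)}\le\sum_{|y|<b}(Q(y)-P'(y))=\mathbb E_h(W-1)_+\le\mathbb E_hW^2.$$
For $|y|=b$ we have $P'(y)=(1-W(y))_+\mathbb P_h(y)$. These words contribute at most $\mathrm{Var}_h(W)/\alpha_0\le2\mathbb E_hW^2$. So $D_{KL}(P'\|Q)\le\chi^2(P'\|Q)\le3\mathbb E_hW^2$.

Each output block ends in the same context as its input block. The chain rule therefore adds these bounds over blocks, and the incomplete block costs nothing. Under the reference law, the block lengths are independent of the source. Their concatenation thus has law $\nu'(|y|)P_0^{(|y|)}(y)$ for some $\nu'$. Forgetting the block boundaries cannot increase the divergence, and replacing $\nu'$ by $\nu$ decreases it by $D_{KL}(\nu\|\nu')$. ∎

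**Claim B.3.** *Let $d\le6$, $C\le b\le N$ and $k\le cN\sigma(b)/b$. For suitable weights, BLE satisfies*
$$P(|S|<k)\le e^{-k/(4b)},\qquad\mathrm{Det}\le\frac{Ck^2}{N\sigma(b)}.$$
*For $d=7$, the same holds with one fixed $b$.*

*Proof.* Let $\Lambda$ be the number of tokens deleted from a block. For every sufficiently small $\theta>0$, we find weights with
$$\mathbb E_hW^2\le C\theta^2\sigma(b)/b,\qquad\mathbb E_h\Lambda\ge c_1\theta\sigma(b). \tag{7}$$
For $d=7$, take $b=j$ from (5), $\theta_b=\theta$, and all other weights zero. Then $W\le\theta$ and $\mathbb E_h\Lambda=b\theta\underline p_b$, so (7) holds.

Let $d\le6$. By (5), $\underline p_{\ell+2j}\ge cP_\ell(z,z)$ for every $z$. Lemma A.1(c) then gives $\sum_{n\le\ell\le C_0n}\underline p_\ell\ge cn^{1-d/2}$ for large $n$. Take $\mathcal I=[b/(2C_0),b/2]$ if $d\le5$, and $\mathcal I=[\sqrt b,b/2]$ if $d=6$. In both cases
$$\sum_{\ell\in\mathcal I}\ell^2\underline p_\ell\ge c\mu_2,$$
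where $\mu_i=\mu_i(b)$. Set $\theta_\ell=\theta\ell/(b\mu_1)$ on $\mathcal I$, and $\theta_\ell=0$ elsewhere.

Since $w(s,t)\le\theta_{t-s}$, the first part of (7) follows once we show
$$\sum\ell\ell'\,\mathbb P_h(Z_s=Z_{s+\ell},\ Z_{s'}=Z_{s'+\ell'})\le Cb\mu_1\mu_2.$$
The sum is over pairs of spans of the block with lengths in $\mathcal I$. We apply Lemma A.1(a) in three cases.

- *Disjoint spans* contribute at most $C(b\sum_{\mathcal I}\ell^{1-d/2})^2$. This is $O(b^{6-d})$ for $d\le5$ and $O(b)$ for $d=6$. Both are $O(b\mu_1\mu_2)$.
- *Nested spans* of lengths $\ell$ and $\ell+n$, with $n\ge0$, have at most $b(n+1)$ placements. Bound the inner return first, then combine the two outer pieces. The probability is at most $C\ell^{-d/2}(n+1)^{-d/2}$. The total is at most $Cb\sum_{\ell,n}(\ell+n)\ell^{1-d/2}(n+1)^{1-d/2}\le Cb\mu_1\mu_2$.
- *Crossing spans* make three consecutive intervals, of lengths $i_1,i_2,i_3$. The probability is at most $\max_z\sum_{z'}P_{i_1}(z,z')P_{i_2}(z',z)P_{i_3}(z,z')$. Sort the lengths as $n_1\le n_2\le n_3$. Row and column sums of every $P_n$ are bounded, so this is at most $C(n_2n_3)^{-d/2}$. As $\ell\ell'\le4n_3^2$, the total is at most $Cb\sum_{n_2,n_3}n_2^{1-d/2}n_3^{2-d/2}\le Cb\mu_1\mu_2$.

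For the second part of (7), use $1/\max(1,W)\ge1-W$ to get
$$\mathbb E_h\Lambda\ge\sum_\ell\ell\alpha_\ell-b\,\mathbb E_hW^2\ge(c\theta-C\theta^2)\,\sigma(b).$$

Now let $J=\lfloor N/b\rfloor$ and $\theta=2k/(c_1J\sigma(b))$, which is small by hypothesis. Since $\sigma(b)\le b$, we have $\mathbb E_hW\le1/2$, and Claim B.2 gives the bound on $\mathrm{Det}$. Each block loses between $0$ and $b$ tokens, with conditional mean at least $2k/J$. Chernoff's bound gives the other assertion. ∎

*Proof of part 1.* Increase $k$ if necessary, so that $\eta=k/K\to0$ and $\eta\ge1/\log N$. For $d=7$, Claim B.3 applies directly. For $d\le6$, take $b=\lceil\eta^{3/2}K\rceil$. Then $\sigma(b)/b\ge c\sigma(K)/K\ge cK/N$, so the claim applies. We have $k/b\to\infty$ and $\mathrm{Det}\le Ck^2/(bK)\le C\sqrt\eta$. ∎

*Proof of the upper bound in part 3.* Apply Claim B.3 with $b=\lfloor c(N/k)^2\rfloor$ for $d=5$, with $b=\lceil N/k\rceil$ for $d=6$, and with the fixed $b$ for $d=7$. In each case $k/b\to\infty$ and $k^2/(N\sigma(b))\asymp\Psi$. ∎

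### B.2 Monotone Detectors

Let $R$ be a statistic of words, possibly depending on $N$, such that $R(y)\ge R(x)$ whenever $y\preceq x$. Write $R_n=R(X(0,n])$.

**Claim B.4.** *Part 2 holds if some such $R$ has the following two properties under $\mathbb P$.*

*(i) For every $\varepsilon>0$ there is a $T$ such that, for large $N$, some interval of length $TK$ contains $R_N$ with probability at least $1-\varepsilon$.*

*(ii) There is a $c_*>0$ such that $\sup_{\ell\le N-k}\mathbb P(R_N-R_\ell<c_*k)\to0$ whenever $k/K$ is bounded away from zero.*

*Proof.* By (1), both properties also hold for the teacher's fixed starting context. Monotonicity and (ii) give, uniformly in $t$,
$$P_Y(R\ge t)\ge P(R_N\ge t),\qquad\overline{P_0}(R\ge t)\le P(R_N\ge t+c_*k)+o(1).$$
The test $\{R\ge t\}$ therefore has advantage at least $P(t\le R_N<t+c_*k)-o(1)$. If $k\ge\rho K$, then (i) and the pigeonhole principle give a $t$ for which this is bounded below. If $k/K\to\infty$, then (i) gives a $t$ for which it tends to $1$. ∎

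### B.3 Dimension at Least Five

Let $R(x)$ be the number of essential tokens of $x$. If $y\preceq x$, restoring the deleted bursts turns each null span of $y$ into a null span of $x$. So the essential tokens of $x$ survive and remain essential in $y$, and $R$ is monotone.

In the two-sided sequence, let $\xi_t^b$ indicate that token $t$ lies in no null span of length at most $b$. Put $\xi_t=\xi_t^\infty$ and $\lambda=\mathbb E\xi_t$. By Lemma A.1, a given token lies in a null span longer than $b$ with probability at most
$$C\sum_{n>b}n^{1-d/2}\le Cb^{2-d/2}=:\epsilon(b).$$

**Claim B.5.** *We have $\lambda>0$, and $\mathrm{Var}(\sum_{t=1}^n\xi_t^b)\le Cn\sigma(b)$.*

*Proof.* The expected number of pairs $s\le0\le t$ with $X(s,t]$ null is finite, and $(0,0)$ is such a pair. So some fixed pair $(s,t)$ is, with positive probability, null and maximal under inclusion. On that event, splice $X(-\infty,s]$ to $X(t,\infty)$. No nonempty null span of the result crosses or touches the splice. By (2), the law of the spliced sequence is absolutely continuous with respect to $\mathbb P$. Hence $\mathbb P(\xi_1=1)>0$.

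For $t\ge3$, put $i=\min(b,\lfloor t/3\rfloor)$. The variables $\xi_0^i$ and $\xi_t^i$ depend on spans separated by at least $t/3$ tokens. Comparing with them and using (2) gives
$$|\mathrm{Cov}(\xi_0^b,\xi_t^b)|\le C\epsilon(t)\mathbf 1\{t<3b\}+Ce^{-ct}.$$
The sum over $t$ is at most $C\mu_2(b)\le C\sigma(b)$. ∎

*Proof of part 2 for $d\ge5$.* We have $R_n\ge\sum_{t=1}^n\xi_t$. A token counted only on the left lies in a null span that leaves $(0,n]$. So, for $n\le N$,
$$\mathbb E\Big[R_n-\sum_{t=1}^n\xi_t\Big]\le2\sum_{t=1}^N\epsilon(t)\le C\sigma(N)=o(K). \tag{8}$$
Claim B.5 with $b=\lceil K\rceil$ now gives
$$\mathbb E|R_N-\lambda N|\le C\sqrt{N\sigma(b)}+2N\epsilon(b)+o(K)\le CK, \tag{9}$$
which proves (i). For $\ell\le N-k$,
$$R_N-R_\ell\ge\sum_{t=N-k+1}^N\xi_t-\Big(R_\ell-\sum_{t=1}^\ell\xi_t\Big).$$
The ergodic theorem and (8) give (ii) with $c_*=\lambda/2$. ∎

*Proof of the lower bound in part 3.* Let
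$$\mathcal E=\{y:|y|\le N-k,\ R(y)\ge\lambda N-\lambda k/2\}.$$
By (9) and monotonicity, $P_Y(\mathcal E)\to1$.

Take $b=\lceil C(N/k)^2\rceil$ for $d=5$ and $b=\lceil CN/k\rceil$ for $d\ge6$, with $C$ large. Then $b\to\infty$, and for large $N$,
$$N\epsilon(b)+2b\le\lambda k/4,\qquad kb\le CN\sigma(b),\qquad k^2/(N\sigma(b))\asymp\Psi\to\infty.$$
For $\ell\le N-k$ we have $R_\ell\le\sum_{t=1}^{N-k}\xi_t^b+2b$. A clean trace can therefore lie in $\mathcal E$ only if this sum exceeds its mean by at least $\lambda k/4$.

Group the summands into runs of length $b$, and divide the runs into four classes by their index modulo $4$. Runs in one class depend on spans separated by at least $b$ tokens. By (2), their joint law is at most $(1+Ce^{-cb})^N$ times the product of their marginals. Bernstein's inequality, Claim B.5 and (1) give
$$\overline{P_0}(\mathcal E)\le C\exp\Big(CNe^{-cb}-\frac{ck^2}{N\sigma(b)+kb}\Big)\le Ce^{-c\Psi}.$$
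The last step uses $\Psi\ge cN/b^3\gg Ne^{-cb}$. Finally,
$$\mathrm{Det}\ge P_Y(\mathcal E)\log\frac1{\overline{P_0}(\mathcal E)}-\log2\ge c\Psi.\qquad∎$$

### B.4 Dimension Four

Extend $G_t$ to negative times by requiring $G_s^{-1}G_t=\phi(X(s,t])$.

**Claim B.6.** *For $n\ge2$, $\ \mathbb P(G_s=G_t\text{ for some }-n\le s\le0\text{ and }t\ge n)\le C/\log n$.*

*Proof.* Call $s$ *good* if
$$\sum_{j=1}^n(1+|G_{s-j}^{-1}G_s|)^{-2}\ge c_0\log n.$$
This depends only on the tokens up to time $s$. We first show that, for small $c_0$, it fails with probability at most $C/\log n$.

For $1\le i\le q=\lfloor\log_2n\rfloor$, put
$$D_i=2^{-i/2}\big(1+\mathrm{diam}\{G_{s-j}:2^{i-1}\le j\le2^i\}\big),\qquad A_i=2\sum_{i'\le i}2^{-(i-i')/2}D_{i'}.$$
Lemma A.1(b) gives $\mathbb ED_i^2\le C$. By (3) and Chebyshev's inequality, $\sum A_i\le C\sum D_i\le Cq$ except with probability $C/q$. For $j\le2^i$ we have $1+|G_{s-j}^{-1}G_s|\le2^{i/2}A_i$. On the stated event, the sum defining goodness is thus at least $\frac12\sum A_i^{-2}\ge cq$, by convexity.

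By Lemma A.1(a), an intersection with a bad $s$ has probability at most
$$\frac C{\log n}\sum_{s=-n}^0\sum_{t\ge n}(t-s)^{-2}\le\frac C{\log n}.$$
Let $\tau$ be the first $t\ge n$ with $G_t=G_s$ for some good $s\in[-n,0]$. Let $L$ count the pairs $s'\in[-2n,0]$, $t'\ge n$ with $G_{s'}=G_{t'}$. Lemma A.1(a) gives $\mathbb EL\le C$. The strong Markov property, Lemma A.1(c) and goodness give $\mathbb E[L\mid\tau<\infty]\ge c\log n$. So $\mathbb P(\tau<\infty)\le C/\log n$. ∎

*Proof of part 2 for $d=4$.* Put $r=\lfloor\sqrt N/\log^2N\rfloor$ and $n_0=r^2$, and define
$$U(x)=\min_{y\preceq x}V_r(y),\qquad R=n_0U.$$
This statistic is monotone because $\preceq$ is transitive. Let $U^b$ be the same minimum over deletions of disjoint null spans that each have length at most $b$. We write $U^b(s,t]$ for $U^b(X(s,t])$.

**Near-additivity.** Say that $X(s,t]$ *covers* $u$ if $s\le u\le t$. Let $\Delta_u^n$ be $2$ plus the largest value of $V_r$ on a null span of length at most $n$ that covers $u$. For $s\le u\le t$,
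$$0\le U^b(s,u]+U^b(u,t]-U^b(s,t]\le\Delta_u^{\min(b,t-s)}. \tag{10}$$
For the left inequality, concatenate optimal words for the two halves. For the right one, note that an optimal deletion for $(s,t]$ has at most one span crossing $u$. Restore that span, split at $u$, and apply (4).

For $i=n_0,2n_0,4n_0,\dots$, let $M_i=V_r(X(u-i,u+i])$. Let $\mathcal E_i$ be the event that a null span with length in $(i/2,i]$ covers $u$. A bounded number of applications of Claim B.6 gives $\mathbb P(\mathcal E_i)\le C/\log N$. By Lemma A.1(b),
$$\mathbb EM_{n_0}^2\le C,\qquad\mathbb E[M_i^2;\mathcal E_i]\le\frac{C(i/n_0)^2}{\log N}+Ce^{-ci/n_0}.$$
Summing over scales gives, for $n_0\le n\le N$,
$$\mathbb E(\Delta_u^n)^2\le C+\frac{C(n/n_0)^2}{\log N}. \tag{11}$$
There are only $O(\log\log N)$ scales between $n_0$ and $N$, so also
$$\mathbb P(\text{a null span with length in }(n_0,N]\text{ covers }u)=o(1). \tag{12}$$

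**Property (i).** Let $b=\lceil TK\rceil$, with $T\ge1$ fixed. By Claim B.6, $X(0,N]$ contains a null span longer than $b$ with probability at most $CN/(b\log N)\le C/T$. Outside this event, $U(0,N]=U^b(0,N]$.

Bisect $(0,N]$ repeatedly, until the pieces have lengths in $[n_0,2n_0]$. Then $U^b(0,N]$ is the sum of $U^b$ over the final pieces, minus the defects (10) from all the bisections. Each final term has bounded second moment. The $2^l$ defects at depth $l$ are functions of disjoint spans. Apply (3) and (11) at each depth, and add standard deviations. The standard deviation of $n_0U^b(0,N]$ is at most
$$C\sum_{2^l\le N/n_0}2^{l/2}\Big(n_0+\frac{\min(b,N2^{-l})}{\sqrt{\log N}}\Big)\le C\sqrt{Nn_0}+C\sqrt{\frac{Nb}{\log N}}\le C\sqrt T\,K.$$
By Chebyshev's inequality, $R_N$ lies within $TK$ of a constant with probability at least $1-C/T$.

**Property (ii).** By (10) with $b=N$,
$$U(0,N]-U(0,\ell]\ge U(\ell,N]-\Delta_\ell^N.$$
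By (12), $\Delta_\ell^N\le2+M_{n_0}$ with probability $1-o(1)$. So $\Delta_\ell^N$ is bounded in probability, uniformly in $\ell$. Since $k/n_0\to\infty$, it remains to show that $U(\ell,N]\ge ck/n_0$ with probability $1-o(1)$.

Place as many disjoint blocks of length $(T_0+2)n_0$ as possible in $(N-k,N]$, where $T_0$ is a large constant. Each block has an initial and a final time window of length $n_0$. Call the block *stretched* if $|G_s^{-1}G_t|>r$ for every $s$ in the initial window and every $t$ in the final one.

By Lemma A.1(b), both windows have diameter at most $C_3r$ with probability at least $7/8$, for a large constant $C_3$. By Lemma A.1(a), the displacement between the windows is at most $(2C_3+1)r$ with probability at most $C/T_0^2\le1/8$. So each block is stretched with probability at least $3/4$.

By (3) and (12), with probability $1-o(1)$ at least half of the blocks are stretched and have no null span with length in $(n_0,N]$ covering the inner end of either window. Take such a block and any redundant mask of $X(\ell,N]$. Each window contains a time that is not interior to a burst. The tokens retained between these two times form a word that is not narrow.

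Every $y\preceq X(\ell,N]$ thus contains $ck/n_0$ disjoint spans that are not narrow. Each of them forces a cut, so $V_r(y)\ge ck/n_0$. Claim B.4 completes the proof. ∎

### B.5 Dimension at Most Three

*Proof of part 2 for $d\le3$.* Here $K=N$, so only the case $k\ge\rho N$ arises. By Gromov's theorem (1981), a finitely generated group of polynomial growth has a nilpotent subgroup $\Gamma_1$ of finite index. Since $\Gamma_1$ is infinite and finitely generated, there is a surjective homomorphism $\chi:\Gamma_1\to\mathbb Z$. Fix right coset representatives, including $e$. Define $F(g_1x)=\chi(g_1)$ for $g_1\in\Gamma_1$ and each representative $x$.

Then $|F(g)|\le C|g|$, and $F(G_n)$ is an additive functional of the finite irreducible chain $(\Gamma_1G_n,H_n)$. Its drift is zero by Lemma A.1(b). The Markov chain central limit theorem gives $F(G_n)/\sqrt n\Rightarrow\mathcal N(0,v)$. If $v$ were zero, the increments would be a coboundary and $F(G_n)$ would be bounded. This is impossible, because $F$ is unbounded and every element of $\Gamma$ is reached with positive probability.

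Consider the bounded statistic $\cos(F(\phi(y))/\sqrt N)$. Redundant deletion preserves $\phi$, so its mean under $P_Y$ tends to $e^{-v/2}$. Under $P_0^{(\ell)}$, its mean is $e^{-v\ell/(2N)}+o(1)$, uniformly in $\ell\le N$. Its mean under $\overline{P_0}$ is therefore at least $e^{-v(1-\rho)/2}-o(1)$. The two means differ by a positive constant, so the total variation distance is bounded below. This completes the proof of Theorem B.1. ∎
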